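\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=red,linkcolor=blue]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Exact Optimal Risk for Aggregating Labels from an Unknown Crowd}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Crowdsourced labels are commonly aggregated by a vote whose weights are learned from the labels themselves. For the one-coin Dawid-Skene model, Gao and Zhou found the exponent of the optimal error rate up to a constant factor. Gao, Lu and Zhou found the exact exponent when the workers' abilities are known or can be estimated accurately. We determine the error rate itself, crowd by crowd. A single polynomial-time estimator comes within a factor $1+o(1)$ of the best risk available to someone who is told the list of abilities but not which worker has which, up to an additive term that decays faster than any power of the number of items. The signal strength it needs is within an iterated logarithm of what consistency requires in the worst case, and the workers may far outnumber the items. We give a formula for the optimal risk and use it to measure what majority voting and the usual Dawid-Skene weights lose.
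\end{abstract}

\section{Introduction}

Crowdsourcing trades the quality of individual labels for their number. Each of $m$ items has an unknown binary label, each of $n$ workers reports a guess for every item, and the requester must combine the guesses. In the one-coin version of the model of Dawid and Skene \cite{DS}, worker $i$ is right with an unknown probability $p_i$. The standard method alternates between estimating these probabilities and taking a weighted vote.

Gao and Zhou \cite{GZ} analyzed a projected EM algorithm of this kind. Let $\bar\nu=n^{-1}\sum_i(2p_i-1)^2$. Their main theorem bounds the proportion of errors, with probability $1-O(1/m)$, by
\begin{equation}\label{eq:GZ}
\exp\Big(-\tfrac12 n\max\big\{\bar\nu,\,D(\bar\mu_\lambda\|1-\bar\mu_\lambda)\big\}\Big),
\end{equation}
where $\bar\mu_\lambda$ is a truncated average ability and $D$ is the Kullback-Leibler divergence. The assumptions include $n^2\log m\le m\le e^n$, $n\bar\nu\ge\log(nm)$, and classes of unequal size. The exponents in their two lower bounds are larger by factors of $12$ and $16$. Gao, Lu and Zhou \cite{GLZ} later showed that with known abilities the optimal risk is $\exp(-(1+o(1))I)$, where $I$ is the total Chernoff information of the workers. They attained this exponent with estimated abilities when $m$ is somewhat larger than $\bar\nu^{-2}$.

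These results describe the logarithm of the risk. They cannot separate two methods if one makes a hundred times as many mistakes as the other. They also rely on estimating each ability well, which is not possible when a large crowd of weak workers labels a moderate number of items.

We remove both limitations. Let $R^*(p)$ be the minimax risk when $p$ is known up to the order of its coordinates. No method that treats the workers symmetrically can do better at $p$, even one designed for that crowd. We construct a polynomial-time estimator, which does not know $p$, with
\[
\text{risk}\ \le\ (1+o(1))\,R^*(p)+e^{-\log^2(nm)} .
\]
It suffices that $n\bar\nu$ and $nm\bar\nu^2$ exceed a constant multiple of $\log\log(nm)$, that $\log n\le m^c$ for a small $c>0$, and that the abilities are not extremely close to $0$ or $1$. We also evaluate $R^*(p)$ to the same precision. The estimator modifies the M-step: workers with the same record on most of the items are pooled, and each pool is graded on the remaining items.

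Section \ref{sec:setup} sets up the problem and the algorithm. Section \ref{sec:main} states the upper and lower bounds, and Section \ref{sec:compare} compares the estimator with two classical votes. Section \ref{sec:disc} discusses related work. The appendix contains the proofs.

\section{Background and Problem Setup}\label{sec:setup}

\subsection{Probabilistic Model and Benchmark}

We code labels by signs. The ground truth is $y\in\{\pm1\}^m$, and the data are
\[
X_{ij}=y_jT_{ij},\qquad i\in[n],\ j\in[m],
\]
where the $T_{ij}\in\{\pm1\}$ are independent with mean $\theta_i=2p_i-1$. Thus $n\bar\nu=\|\theta\|^2$, where $\|\cdot\|$ is the Euclidean norm. Write $X_j$ for column $j$. The pairs $(\theta,y)$ and $(-\theta,-y)$ give the same distribution, so we use the clustering loss of \cite{GZ},
\[
\ell(\hat y,y)=\min_{\sigma=\pm1}\frac1m\sum_{j\in[m]}\ind\{\sigma\hat y_j\ne y_j\}.
\]
Let $\mathcal P(p)$ be the set of rearrangements of $p$. Our benchmark is
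\[
R^*(p)=\inf_{\hat y}\ \max_{p'\in\mathcal P(p)}\ \max_{y}\ \E_{p',y}\,\ell(\hat y,y),
\]
where $\hat y$ may be randomized and may depend on $\mathcal P(p)$. If an estimator is invariant under permutations of the rows of $X$, its risk is constant on $\mathcal P(p)$. Its risk at $p$, maximized over $y$, is then at least $R^*(p)$. This applies to majority voting, to the Dawid-Skene estimator, and to Bayes rules with exchangeable priors.

\subsection{Pooled EM Algorithm}\label{sec:alg}

Given provisional labels $z$, the usual M-step estimates $\theta_i$ by the average of $z_jX_{ij}$. Each estimate has variance of order $1/m$, and for a large crowd this noise affects the vote. We reduce it by averaging over workers who look alike.

Let $A$ and $B$ be disjoint sets of items. Call $\sum_{l\in A}z_lX_{il}$ the \emph{record} of worker $i$. The \emph{pool} $\mathcal C_i$ is the set of workers with the same record as $i$. The \emph{pooled M-step} is
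\begin{equation}\label{eq:M}
\hat\theta_i=\frac{1}{|\mathcal C_i|\,|B|}\sum_{k\in\mathcal C_i}\sum_{l\in B}z_lX_{kl}.
\end{equation}
Regressing held-out replicates on the remaining ones is an empirical Bayes device that we take from Ignatiadis et al.\ \cite{ISSM}.

The algorithm has one tuning parameter $L$, with default value $\log^2(nm)$. For a large absolute constant $K$, put
\[
\eta=L^{-K},\qquad a=1-2/L,
\]
and let $\Pi$ be the projection onto $[-a,a]$. Scalar functions act on vectors coordinatewise, and $\sign(0)$ is an independent fair sign. For each item $j$, the algorithm takes three steps.
\begin{enumerate}
\item Run an initializer on $X$ without column $j$, obtaining labels $z^{(j)}$ for the other items.
\item Compute \eqref{eq:M} with $z=z^{(j)}$, where $B$ consists of the last $\lceil\eta m\rceil$ of those items and $A$ of the rest.
\item Set $v=\artanh(\Pi\hat\theta)$ and $\hat y_j=\sign\ip{z^{(j)}}{z^{(1)}}\cdot\sign\ip{v}{X_j}$.
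\end{enumerate}
The last step is the ordinary E-step, rounded. Its first factor, computed over the common items, gives all $m$ rounds the same orientation. This use of leaving one out and aligning follows \cite{GMZZ}. We call $\hat y$ the \emph{pooled EM} estimator.

\section{Main Results}\label{sec:main}

\subsection{Critical Quantities}

Let $P_x$ be the law of a vector $T$ of independent signs with mean $x\in(-1,1)^n$, and let $E_x$ be its expectation. A crowd with known mean vector $x$ has Bayes error
\begin{equation}\label{eq:err}
\Err(x)=\frac12\sum_{t\in\{\pm1\}^n}\min\{P_x(t),P_{-x}(t)\}=\frac12e^{-I(x)}\kappa(w),\qquad w=\artanh x,
\end{equation}
where
\[
I(x)=-\frac12\sum_{i}\log(1-x_i^2)\ge\frac{\|x\|^2}{2},\qquad \kappa(w)=E_0\,e^{-|\ip wT|}.
\]
The second equality in \eqref{eq:err} follows from $P_x(t)=2^{-n}e^{\ip wt-I(x)}$. The vote with weights $w$ attains this error \cite{NP}.

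Now suppose the workers take a test of $N$ items with known answers, and let $S_i$ be the sum of the $N$ signs $T_{il}$ of worker $i$. With $\iota$ an independent uniform index in $[n]$, define
\[
g_N(s)=\E[\theta_\iota\mid S_\iota=s]=\frac{\sum_i\theta_i\,\Pp(S_i=s)}{\sum_i\Pp(S_i=s)},\qquad Q_N=\sum_{i}\E\,g_N(S_i)^2 .
\]
This is the compound Bayes rule of Robbins \cite{Rob}. The number $Q_N$ is the part of $n\bar\nu$ that the test reveals, since $n\bar\nu-Q_N=\sum_i\E(g_N(S_i)-\theta_i)^2$. For $N=m-1$ we write $g$, $Q$ and $\gamma=(g(S_1),\dots,g(S_n))$. The optimal risk will be
\[
\R(p)=\E\,\Err(\Pi\gamma).
\]
If $p\in[1/L,1-1/L]^n$, then $\Pi\gamma=\gamma$ and $\R(p)$ does not involve $L$. Finally, the signal-to-noise ratio for spectral initialization is, as in \cite{Nda},
\[
r=\frac{(n\bar\nu)^2}{n\bar\nu+n/m}\ \ge\ \frac12\min\{n\bar\nu,\ nm\bar\nu^2\}.
\]

\subsection{Error Bounds for Pooled EM}

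\paragraph{Initializer}
Cut the $m-1$ available items into three blocks whose sizes differ by at most one. From each of the first two blocks compute a weight vector, $v^{(1)}$ or $v^{(2)}$, by one of the following rules.
\begin{itemize}
\item \emph{Spectral rule.} Take a leading left singular vector of the block.
\item \emph{Search rule.} Let $A$ be the first $\lfloor m/6\rfloor$ items of the block and $B$ the others. Compute \eqref{eq:M} for every labeling $z$ of the block, and take a resulting vector of largest norm.
\end{itemize}
Change the sign of $v^{(2)}$ if the two weighted votes disagree on most of the third block. Then label the first block by the vote with weights $v^{(2)}$ and the other blocks by the vote with weights $v^{(1)}$. With the spectral rule, pooled EM runs in polynomial time.

\paragraph{Theoretical Results}
Throughout, $K$ is a sufficiently large absolute constant, $m$ exceeds a constant depending only on $K$, and
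\begin{equation}\label{eq:L}
\log(nm)\le L\le m^{1/(6K)}.
\end{equation}

\begin{thm}[Pooled EM: Labels]\label{thm:main}
Let $p\in[0,1]^n$. Suppose that the spectral rule is used and $r\ge100K\log L$, or that the search rule is used and $Q_{\lfloor m/6\rfloor}\ge100K\log L$. Then for every $y$,
\begin{equation}\label{eq:upper}
\E\,\ell(\hat y,y)\le(1+L^{-2})\,\R(p)+4e^{-2L}.
\end{equation}
If also $p\in[1/L,1-1/L]^n$, then for every $y$,
\begin{equation}\label{eq:opt}
\E\,\ell(\hat y,y)\le(1+L^{-1})\,R^*(p)+e^{-L}.
\end{equation}
\end{thm}

When the items outnumber the workers by a polylogarithmic factor, the estimator does as well as if every ability were known.

\begin{corollary}\label{cor}
Under the conditions for \eqref{eq:upper}, if $n\le m/L^K$, then
\[
\E\,\ell(\hat y,y)\le(1+L^{-1})\Err(\Pi\theta)+e^{-L}\le e^{-n\bar\nu/2}+e^{-L}.
\]
\end{corollary}

\begin{enumerate}
\item \textit{Remark on the assumption.} With the default $L$, the spectral rule needs $r$ to be at least a constant times $\log\log(nm)$. Section \ref{sec:lower} shows that $r\to\infty$ is necessary for consistency in the worst case. For abilities bounded away from $0$ and $1$, the adaptive one-coin theorem of \cite{GLZ} asks for $m$ of order $\bar\nu^{-2}\log^2n\log m$. Here $\bar\nu^{-2}$ is replaced by $(n\bar\nu^2)^{-1}$. The class proportions are arbitrary.

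\item \textit{Remark on the tuning parameter.} With the default $L$, the additive term in \eqref{eq:opt} is negligible whenever $R^*(p)$ is at least a fixed power of $1/m$. If $r\ge\frac12\log m$, as in \cite{GZ}, we may take $L=m^{1/(200K)}$, provided this is at least $\log(nm)$. The relative error is then polynomially small, and the abilities may be polynomially close to $0$ or $1$.

\item \textit{Remark on the earlier bound.} With the default $L$, Corollary \ref{cor} applies to every crowd allowed in the main theorem of \cite{GZ}. Once $n\bar\nu\ge4\log m$, Markov's inequality shows that the loss is zero with probability at least $1-1/m$, which implies \eqref{eq:GZ} for any truncation level. One can then orient $\hat y$ so that $\sum_{ij}X_{ij}\hat y_j\ge0$. Under the condition $n^{-1}\sum_ip_i>\frac12+2\sqrt{\log m/(nm)}$ of \cite{GZ}, Hoeffding's inequality shows that this adds at most $m^{-8}$ to the failure probability.

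\item \textit{Remark on the workers' abilities.} The proof also gives $\min_{\sigma=\pm1}\|\sigma\hat\theta-\gamma\|^2\le(1+Q)/L$ in each round, with probability at least $1-e^{-L}$. Here $\gamma$ is computed from the $m-1$ items of that round. Thus the M-step reproduces a rule that uses both the true labels and the list of abilities.
\end{enumerate}

\subsection{Lower Bounds}\label{sec:lower}

The lower bound holds for each crowd separately and needs no condition on the signal strength.

\begin{thm}\label{thm:lower}
For every $p\in[1/L,1-1/L]^n$,
\[
R^*(p)\ge(1-L^{-2})\,\R(p)-e^{-2L}.
\]
\end{thm}

Under the conditions for \eqref{eq:opt}, the two theorems give
\[
R^*(p)=\big(1+O(L^{-2})\big)\,\E\,\Err(\gamma)+O(e^{-2L}).
\]
The proof reveals all labels but one, together with the list of abilities in each pool. What remains hidden is which member of a pool cast which vote. We show that a pool then behaves like a group of identical workers, to a precision finer than the error probability.

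Theorem \ref{thm:lower} also explains the signal conditions. Suppose the abilities lie in a fixed compact subset of $(0,1)$. Jensen's inequality gives $\kappa(w)\ge e^{-\|w\|}$ and then $\R(p)\ge e^{-C(1+Q)}$, with $C$ depending on that subset. So consistency requires $Q_{m-1}\to\infty$ for every such crowd. The search rule needs six times as many items and growth at the rate $\log\log(nm)$. Next, let $\bar\nu\le1/2$, and give half of the workers $\theta_i=\sqrt{\bar\nu}$ and half $\theta_i=-\sqrt{\bar\nu}$. Then $g(s)=\sqrt{\bar\nu}\tanh(s\artanh\sqrt{\bar\nu})$, so $Q\le Cn\bar\nu\min(1,m\bar\nu)\le2Cr$. Hence no estimator is consistent over all crowds with this $\bar\nu$ unless $r\to\infty$.

\section{Comparison with Majority Voting and Dawid-Skene Weights}\label{sec:compare}

In this section $L$ has its default value, $m\to\infty$, and $\Phi$ is the standard normal distribution function. For a crowd of weak workers the optimal risk has a closed form.

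\begin{thm}\label{thm:weak}
If $\max_i|\theta_i|\le m^{-1/4}$ and $1\le Q\le L$, then $\R(p)=(1+o(1))\,\Phi(-\sqrt Q)$.
\end{thm}

Consider two crowds, both scaled so that $n\bar\nu=\log m$. In Crowd I, half of the workers are spammers and the others share one positive value of $\theta_i$. In Crowd II, $\theta_i$ is a positive multiple of $i$. We compare pooled EM with majority voting and with the vote that uses the ordinary M-step. We give the latter the true labels of all other items, so its weights are $\artanh\Pi(S_i/(m-1))$.

\begin{thm}\label{thm:compare}
Let $n/m\to\alpha\in(0,\infty)$ and $R_0=\Phi(-\sqrt{\log m})$. The following values hold up to factors $1+o(1)$. The last two columns are probabilities of mislabeling a given item.
\[
\begin{array}{l|cccc}
&\Err(\theta)&R^*(p)\text{ and pooled EM}&\text{Dawid-Skene weights}&\text{majority voting}\\ \hline
\text{Crowd I}&R_0&R_0&e^{\alpha/2}R_0&\Phi\big(-\sqrt{(\log m)/2}\big)\\
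\text{Crowd II}&R_0&e^{\alpha/2}R_0&e^{\alpha/2}R_0&\Phi\big(-\sqrt{3(\log m)/4}\big)
\end{array}
\]
\end{thm}

All six entries in the first three columns have the same exponent. Yet not knowing who has which ability costs nothing for Crowd I and costs a factor $e^{\alpha/2}$ for Crowd II. The Dawid-Skene weights pay this factor for both. At $\alpha=10$ it is about $148$.

\section{Discussion}\label{sec:disc}

\subsection{Related Work}

The closest results are those of \cite{GZ,GLZ}. Zhang et al.\ \cite{ZCZJ} combine spectral initialization with EM for general confusion matrices, and Berend and Kontorovich \cite{BK} bound the error $\Err(\theta)$. Singular vectors and related iterations were applied to crowdsourcing in \cite{GKM,KOS}. With a known prior on abilities, Ok et al.\ \cite{OOSY} prove optimality of belief propagation on certain sparse assignments. Schmidt and Zdeborov\'a \cite{SZ}, also with a known prior, study the limiting Bayes error when $n\asymp m$ and the error does not vanish. Our abilities are deterministic and unknown, and our guarantee is relative to a vanishing risk.

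For two Gaussian clusters, Ndaoud \cite{Nda} shows that the worst-case exponent is the analogue of $r/2$. The comparison with a supervised oracle in our lower bound follows that paper. Comparisons with an oracle risk also appear for block models \cite{Zho}. Empirical Bayes weights were proposed for supervised classification in \cite{GP,DZ}.

\subsection{Future Directions}

We have not optimized $K$, and \eqref{eq:L} holds only for very large $m$. Theorem \ref{thm:main} does not cover crowds whose optimal risk stays bounded away from zero. The search rule takes exponential time, and the evidence in \cite{LWB} for sparse Gaussian mixtures suggests that it has no efficient substitute in general. Extending the results to full confusion matrices and incomplete assignments remains open.

\appendix

\section{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor}}

Section \ref{sec:gen} treats a general initializer. Section \ref{sec:Mstep} proves the estimate for the M-step used there, Section \ref{sec:init} analyzes the two initializers, and Section \ref{sec:final} concludes.

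The letters $C,c$ denote positive absolute constants that do not depend on $K$. We write $x\lesssim x'$ for $x\le L^Cx'$. We fix $K$ so large that each of the finitely many quantities $L^C\eta^{1/4}$ below is at most $L^{-8}$. We then take $m$, and hence $L$, large. By \eqref{eq:L}, $m^{-1/3}\le\eta^2$ and $e^{-L}\le1/(nm)$. Put
\[
\tau=L/\sqrt m,\qquad u=\eta^{3/2}m.
\]

\begin{lemma}[Hoeffding, Chernoff and Bernstein]\label{lem:conc}
(i) Let $Z=\sum_kc_k(T_k-\E T_k)$, where the $T_k$ are independent signs and $\sum_kc_k^2\le1$. Then $\E e^{\pm xZ}\le e^{x^2/2}$ and $\Pp(Z\ge x)\le e^{-x^2/2}$ for $x\ge0$, and $\E e^{Z^2/4}\le\sqrt2$.

(ii) Let $Y$ be a sum of independent variables in $[0,\epsilon]$. Each of the bounds $Y\le2\E Y+\epsilon x$ and $Y\ge\E Y/2-\epsilon x$ fails with probability at most $e^{-x}$. The bound $|Y-\E Y|\le\sqrt{2x\Var Y}+\epsilon x$ fails with probability at most $2e^{-x}$.
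\end{lemma}

\begin{lemma}[Ehm \cite{Ehm}]\label{lem:ehm}
Let $k$ independent signs have means $x_1,\dots,x_k$ with average $\bar x\in(-1,1)$. The total variation distance between their sum and a sum of $k$ independent signs of mean $\bar x$ is at most $\sum_i(x_i-\bar x)^2/\{(k+1)(1-\bar x^2)\}$.
\end{lemma}

We also use an identity. If $w=\artanh x$, then $\cosh w_i-\theta_i\sinh w_i=(1-\theta_ix_i)/\sqrt{1-x_i^2}$, so
\begin{equation}\label{eq:mgf}
E_\theta\,e^{-\ip wT}=e^{-I(x)}\prod_i(1-c_i),\qquad c_i=\frac{x_i(\theta_i-x_i)}{1-x_i^2}.
\end{equation}
Note that $1/(1-a^2)\le L$. In particular $\artanh$ is $L$-Lipschitz on $[-a,a]$.

\subsection{Result for General Initialization}\label{sec:gen}

\begin{thm}\label{thm:gen}
Suppose that for each $j$, with probability at least $1-e^{-2L}$, the labeling $z^{(j)}$ or its negative has at most $\eta^2m$ mistakes. Then \eqref{eq:upper} holds.
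\end{thm}

The proof uses three propositions. Given a partition of the workers into pools, a bar over a vector replaces each coordinate by its pool average. This operation is an orthogonal projection. The spread within pools is measured by
\[
\Delta^2=\sum_{\text{pools }\mathcal C}\ \max_{i,k\in\mathcal C}(\theta_i-\theta_k)^2.
\]

\begin{proposition}\label{prop:M}
Fix $j$, and compute $\gamma$ from $S_i=\sum_{l\ne j}T_{il}$. There is an event of probability at least $1-3e^{-3L}$, determined by the columns other than $j$, on which $Q/2-3L\le\|\gamma\|^2\le2Q+3L$ and
\begin{equation}\label{eq:close}
\|\hat\theta-\bar\theta\|+\|\bar\theta-\gamma\|+\Delta\lesssim\eta^{1/4}\sqrt{1+Q}
\end{equation}
for the M-step of round $j$, simultaneously for all $z$ with at most $\eta^2m$ mistakes. On this event, \eqref{eq:close} without its first term also holds for the pools formed by the values $S_i$.
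\end{proposition}

\begin{proposition}\label{prop:cont}
Let $x,x'\in[-a,a]^n$ have norms at most $L^2$. Then $\kappa(\artanh x)\ge L^{-4}$ and $|\log\Err(x)-\log\Err(x')|\lesssim\|x-x'\|$.
\end{proposition}

\begin{proposition}\label{prop:test}
Fix $\theta\in[-a,a]^n$ and a partition with $\|\bar\theta\|\le L^2$ and $\Delta\le\delta\le L^{-6}$. Let $w=\artanh\bar\theta$, and let $U$ be the vector of pool sums of one column.

(i) Every test between $P_\theta$ and $P_{-\theta}$ based on $U$ has average error at least $(1-CL^4\delta)\Err(\bar\theta)$.

(ii) If $v$ is constant on pools and $\|v-w\|\le\delta$, the vote with weights $v$ errs with probability at most $(1+CL^4\delta)\Err(\bar\theta)$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:gen}]
Let $\sigma_j$ be a sign for which $\sigma_jz^{(j)}$ is closest to $y$. If the initializer succeeds in rounds $1$ and $j$, then $\sign\ip{z^{(j)}}{z^{(1)}}=\sigma_1\sigma_j$. Negating $z$ preserves the pools and negates $v$. So $\sigma_1\hat y_j$ is then the vote computed from $\sigma_jz^{(j)}$. Since $\ell(\hat y,y)\le m^{-1}\sum_j\ind\{\sigma_1\hat y_j\ne y_j\}$, it is enough to bound the error of this vote.

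Condition on the columns other than $j$, and assume \eqref{eq:close} for $\sigma_jz^{(j)}$ together with the bounds on $\|\gamma\|$. All the excluded events have total probability at most $3e^{-2L}$. The weights are now fixed, and $y_jX_j$ has law $P_\theta$.

\emph{Case 1: $Q\le L^2$.} Here $\|\gamma\|\le2L$, and the three terms in \eqref{eq:close} are $\lesssim\eta^{1/4}$. Hence $\max_i|\hat\theta_i-\theta_i|\lesssim\eta^{1/4}$. In particular $v_i$ has the sign of $\theta_i$ whenever $|\theta_i|>a$. Replacing $\theta$ by $\Pi\theta$ can therefore only increase the error of the vote, and it does not increase $\Delta$.

Let $x$ be the vector of pool averages of $\Pi\theta$. We have $x_i=\Pi\bar\theta_i$ if $|\bar\theta_i|\le1/2$, and $|x_i-\Pi\bar\theta_i|\le\Delta$ always. So $\|x-\Pi\bar\theta\|\le2\Delta\|\bar\theta\|$, and consequently
\[
\|v-\artanh x\|+\|x-\Pi\gamma\|\lesssim\eta^{1/4}.
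\]
Proposition \ref{prop:test}(ii) for $\Pi\theta$, followed by Proposition \ref{prop:cont}, bounds the conditional error by $(1+L^{-2})\Err(\Pi\gamma)$.

\emph{Case 2: $Q>L^2$.} Put $x=\Pi\hat\theta$. Now $\|\gamma\|^2\ge Q/3$, so \eqref{eq:close} gives $\|x\|\ge a\|\hat\theta\|\ge\sqrt Q/2$ and $L\|\hat\theta-\bar\theta\|\le\|x\|/4$. The vector $x$ is constant on pools and $x_i(\hat\theta_i-x_i)\ge0$. Therefore, in \eqref{eq:mgf},
\[
\sum_ic_i=\sum_i\frac{x_i(\bar\theta_i-x_i)}{1-x_i^2}\ge\sum_i\frac{x_i(\bar\theta_i-\hat\theta_i)}{1-x_i^2}\ge-\frac{\|x\|^2}4.
\]
By Markov's inequality and $1-c_i\le e^{-c_i}$, the conditional error is at most $e^{-\|x\|^2/4}\le e^{-Q/16}\le e^{-2L}$.

In either case, taking expectations gives \eqref{eq:upper}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cont}]
Let $w=\artanh x$. Changing signs, reordering and appending a zero do not affect $\kappa(w)$. So assume that $n$ is even and $w_1\ge\dots\ge w_n\ge0$. Under $P_0$, the variables $Y=\sum_kw_{2k}T_{2k-1}$ and $Y'=-\sum_kw_{2k}T_{2k}$ are i.i.d., and
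\[
|\ip wT-(Y-Y')|\le\sum_k(w_{2k-1}-w_{2k})\le w_1\le\tfrac12\log L.
\]
By Chebyshev's inequality, $|Y|\le2\|w\|$ with probability at least $3/4$. Cover this range by at most $4\|w\|+1$ disjoint unit intervals. By Cauchy-Schwarz, $Y$ and $Y'$ fall in the same interval with probability at least $(9/16)/(4\|w\|+1)$. Since $\|w\|\le L^3$, we get $\kappa(w)\ge cL^{-7/2}\ge L^{-4}$.

For $w'=\artanh x'$, we have $|\kappa(w)-\kappa(w')|\le E_0|\ip{w-w'}T|\le\|w-w'\|$. Since $I(x)=\sum_i\log\cosh w_i$, we also have $|I(x)-I(x')|\le(\|x\|+\|x'\|)\|w-w'\|$. The second claim follows from \eqref{eq:err}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:test}]
A direct total variation approximation would be too coarse for an exponentially small error, so we tilt first. Write $x=\bar\theta$ and $W=\ip wT$, which is a function of $U$. Then
\[
P_{\pm\theta}=e^{\pm W-F}P_{\pm\varrho},\qquad \varrho_i=\frac{\theta_i-x_i}{1-\theta_ix_i},\qquad e^{-F}=E_\theta e^{-W}.
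\]
In \eqref{eq:mgf} we have $\sum_ic_i=0$ and $\sum_ic_i^2\le L^2\delta^2\|x\|^2\le\delta$. Thus $I(x)\le F\le I(x)+\delta$. Next,
\[
\varrho_i=\frac{\theta_i-x_i}{1-x_i^2}+\frac{x_i(\theta_i-x_i)^2}{(1-\theta_ix_i)(1-x_i^2)}.
\]
The first term averages to zero on each pool, so $\|\bar\varrho\|\le L^2\delta^2\|x\|\le\delta$. Also $|\varrho_i|\le L|\theta_i-x_i|$. Applying Lemma \ref{lem:ehm} to each pool, the laws of $U$ under $P_\varrho$ and $P_{\bar\varrho}$ are within $2L^2\Delta^2\le\delta$ in total variation. By Pinsker's inequality, $P_{\bar\varrho}$ is within $\|\bar\varrho\|$ of $P_0$. Hence the law of $U$ under either of $P_{\pm\varrho}$ is within $2\delta$ of its law under $P_0$.

For (i), the smallest average error is the following sum over the values of $U$:
\[
\frac{e^{-F}}2\sum_U\min\{e^WP_\varrho(U),e^{-W}P_{-\varrho}(U)\}\ge\frac{e^{-F}}2\sum_Ue^{-|W|}\min\{P_\varrho(U),P_{-\varrho}(U)\}\ge\frac{e^{-F}}2\big(\kappa(w)-4\delta\big).
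\]

For (ii), let $V=\ip vT$ and $\chi=\ind\{V<0\}+\frac12\ind\{V=0\}$. The variable $e^V\chi$ is a function of $U$ with values in $[0,1]$, and $E_0e^V\chi=\kappa(v)/2$. The error of the vote is
\[
e^{-F}E_\varrho\,e^W\chi\le e^{-F}\big(E_\varrho\,e^V\chi+E_\varrho|e^{W-V}-1|\big)\le e^{-F}\big(\kappa(v)/2+2\delta+C\delta\big).
\]
For the last term we used $|e^z-1|\le|z|e^{|z|}$ and Lemma \ref{lem:conc}(i). Indeed, under $P_\varrho$ the sum $W-V$ has coefficient norm at most $\delta$ and mean $\ip{w-v}{\bar\varrho}$, which is at most $\delta$ in absolute value. Both claims now follow from $|\kappa(v)-\kappa(w)|\le\delta$ and $\kappa(w)\ge L^{-4}$.
\end{proof}

\subsection{Accuracy of the Pooled M-step}\label{sec:Mstep}

This section proves Proposition \ref{prop:M}. Fix a deterministic $z$ with at most $\eta^2m$ mistakes. Let $S_i'$ be the records, and let $N'=\sum_{l\in A}z_ly_l\ge m/2$, so that $\E S_i'=N'\theta_i$. Define $\gamma_i'$ as the value at $s=S_i'$ of $\E[\theta_\iota\mid S_\iota'=s]$. Everything below that does not involve $\hat\theta$ also applies when $z=y$, $A=[m]\setminus\{j\}$ and $B$ is empty. This covers the last sentence of the proposition.

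We collect the fluctuations of worker $i$ in the variable
\[
\zeta_i=\Big|\frac{S_i}{m-1}-\theta_i\Big|+\Big|\frac{S_i'}{N'}-\theta_i\Big|+\frac{|S_i-S_i'-\E(S_i-S_i')|}{m\sqrt\eta}+|\gamma_i-\theta_i|+|\gamma_i'-\theta_i|.
\]
These variables are independent. The difference $S_i-S_i'$ is a sum of at most $2\eta m$ independent signs with coefficients at most $2$. So each of the first three terms $\xi$ satisfies $\E e^{cm\xi^2}\le\sqrt2$, by Lemma \ref{lem:conc}(i). With $\xi_i=S_i'/N'-\theta_i$, we have $\gamma_\iota'-\theta_\iota=\xi_\iota-\E[\xi_\iota\mid S_\iota']$, and the analogous identity holds for $\gamma$. Jensen's inequality therefore gives $\sum_i\E e^{cm\zeta_i^2}\le\sqrt2\,n$, with a smaller $c$. It follows that
\begin{equation}\label{eq:tail}
\sum_i\Pp(\zeta_i>\tau)\le\sqrt2\,ne^{-cL^2}\le e^{-10L}.
\end{equation}
Let $\Xi=\sum_i\zeta_i^2\ind\{\zeta_i>\tau\}$. Then $\E e^{cm\Xi/2}\le\prod_i(1+e^{-cL^2/2}\E e^{cm\zeta_i^2})\le2$, so
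\begin{equation}\label{eq:Xi}
\Pp(\Xi>C\eta^{3/2})\le2e^{-u}.
\end{equation}
If $|\theta_i|>2\tau$, then \eqref{eq:tail} gives $\E\gamma_i^2\ge\theta_i^2/8$. Hence
\begin{equation}\label{eq:few}
|\{i:|\theta_i|>t\}|\le8Q/t^2\qquad\text{for all }t\ge2\tau.
\end{equation}

The next lemma shows that removing a few items and mislabeling a few others hardly changes $\gamma$. Its bound is proportional to $1+Q$ and not to $n/m$, which is what allows very large crowds.

\begin{lemma}\label{lem:stable}
$\E\|\gamma-\gamma'\|^2\lesssim\eta^{1/2}(1+Q)$.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:M}]
The bounds on $\|\gamma\|^2$ follow from Lemma \ref{lem:conc}(ii). They fail with probability at most $2e^{-3L}$ and do not involve $z$. Each remaining step fails with probability at most $Ce^{-u}$ for the fixed $z$. We work on the event $\Xi\le C\eta^{3/2}$ of \eqref{eq:Xi}.

\emph{Step 1: the pools are few and homogeneous.} At most $4m^{2/3}+1$ pools have $|S_i'/N'|\le2m^{-1/3}$. A worker in any other pool has $|\theta_i|>m^{-1/3}$ or $\zeta_i>m^{-1/3}$. By \eqref{eq:few}, there are at most $m^{2/3}(8Q+\Xi)$ such workers. So the number $k$ of pools satisfies
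\[
k\le k_0:=\lceil C\eta^2m(1+Q)\rceil.
\]
Two workers $i,i'$ in one pool have $|\theta_i-\theta_{i'}|\le\zeta_i+\zeta_{i'}$. Thus $\Delta^2\le4\tau^2k_0+4\Xi\lesssim\eta^{3/2}(1+Q)$.

\emph{Step 2: $\gamma'$ is close to $\gamma$.} The variables $(\gamma_i-\gamma_i')^2\ind\{\zeta_i\le\tau\}$ lie in $[0,\tau^2]$. Lemmas \ref{lem:conc}(ii) and \ref{lem:stable} give
\[
\|\gamma-\gamma'\|^2\le2\E\|\gamma-\gamma'\|^2+\tau^2u+\Xi\lesssim\eta^{1/2}(1+Q).
\]

\emph{Step 3: $\bar\theta$ is close to $\gamma'$.} Let $e_i=(\theta_i-\gamma_i')\ind\{\zeta_i\le\tau\}$. Since $\gamma'$ is constant on pools, $\|\bar\theta-\gamma'\|\le\|\bar e\|+\sqrt\Xi$. For a deterministic function $f$ with $|f|\le\tau$, put
\[
Y_i=2e_if(S_i')-f(S_i')^2 .
\]
The definition of $\gamma'$ gives $\sum_i\E(\theta_i-\gamma_i')f(S_i')=0$. By \eqref{eq:tail}, therefore, $\sum_i\E Y_i\le-\sum_i\E f(S_i')^2+4\tau e^{-10L}$. Also $|Y_i|\le3\tau|f(S_i')|$. Using $e^x\le1+x+x^2$ for $|x|\le1$,
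\[
\log\E\exp\Big(\frac{\sum_iY_i}{9\tau^2}\Big)\le\sum_i\frac{\E Y_i+\E f(S_i')^2}{9\tau^2}\le1.
\]
Consider the functions on $\{-m,\dots,m\}$ that have at most $k_0$ nonzero values, each a multiple of $\tau/n$ in $[-\tau,\tau]$. There are at most $\{(2m+1)(2n+1)\}^{k_0}\le e^{2Lk_0}$ of them. With probability at least $1-e^{-u}$, all of them satisfy $\sum_iY_i\le9\tau^2(2Lk_0+u+1)$. Choose the one obtained by rounding $\bar e$ on the occupied records. For this function,
\[
\sum_iY_i=\|\bar e\|^2-\sum_i\big(\bar e_i-f(S_i')\big)^2\ge\|\bar e\|^2-\tau^2 .
\]
Hence $\|\bar\theta-\gamma'\|^2\lesssim\eta^{3/2}(1+Q)$.

\emph{Step 4: $\hat\theta$ is close to $\bar\theta$.} Let $\rho=|B|^{-1}\sum_{l\in B}z_ly_l$, and condition on the columns in $A$. The $k$ variables $\sqrt{|B||\mathcal C_i|}\,(\hat\theta_i-\rho\bar\theta_i)$, one for each pool, are independent and of the form in Lemma \ref{lem:conc}(i). Therefore, for every $x>0$,
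\begin{equation}\label{eq:valid}
\Pp\big(|B|\,\|\hat\theta-\rho\bar\theta\|^2>4(k+x)\big)\le e^{-x}.
\end{equation}
This inequality holds for any deterministic $z$, $A$ and $B$. In the present case $1-\rho\le2\eta$, and $x=u$ gives
\[
\|\hat\theta-\bar\theta\|\le C\eta^{1/4}\sqrt{1+Q}+2\eta\|\bar\theta\|\lesssim\eta^{1/4}\sqrt{1+Q}.
\]

Finally, at most $(e/\eta^2)^{\eta^2m}\le e^{u/2}$ labelings have at most $\eta^2m$ mistakes. Since $Ce^{-u/2}\le e^{-3L}$, a union bound finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:stable}]
By sufficiency, $\gamma_\iota$ is the conditional mean of $\theta_\iota$ given the whole row $(T_{\iota l})_{l\ne j}$. Hence $\gamma_\iota'=\E[\gamma_\iota\mid S_\iota']$, and for every function $f$,
\begin{equation}\label{eq:pred}
\E\|\gamma-\gamma'\|^2\le\sum_i\E\big(\gamma_i-f(S_i')\big)^2 .
\end{equation}
Put $t=\tau\eta^{-1/4}$ and $\mathcal W=\{i:|\theta_i|\le t\}$. Note that $10\tau\le t\le\eta$. For $i\in\mathcal W$ and real $s$, let $\omega_i=\artanh\theta_i$, and define probabilities on $\mathcal W$ and their mean by
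\[
\pi_i(s)\propto e^{s\omega_i}(\cosh\omega_i)^{-(m-1)},\qquad h(s)=\sum_{i\in\mathcal W}\pi_i(s)\theta_i .
\]
Set $h=0$ if $\mathcal W$ is empty. We need three facts.

First, $h$ is close to $g$ on small records. At possible values of $S_\iota$ we have $h(s)=\E[\theta_\iota\mid S_\iota=s,\iota\in\mathcal W]$, so $|g(s)-h(s)|\le2\Pp(\iota\notin\mathcal W\mid S_\iota=s)$. By \eqref{eq:tail},
\begin{equation}\label{eq:gh}
\sum_i\E\big[(g-h)^2(S_i);\,|S_i|\le0.7mt\big]\le4\sum_{i\notin\mathcal W}\Pp(|S_i|\le0.7mt)\le4e^{-10L}.
\end{equation}

Second, the increments of $h$ are controlled by its values. Differentiating gives
\[
h'(s)=\frac12\sum_{i,k\in\mathcal W}\pi_i(s)\pi_k(s)(\theta_i-\theta_k)(\omega_i-\omega_k).
\]
Every summand is nonnegative and $|(\log\pi_i)'|\le4t$. Thus $0\le h'(s')\le e^{8t|s-s'|}h'(s)$ for all $s,s'$. With $d=2\lceil1/t\rceil$, this yields $h(s+d)-h(s)\ge ch'(s)/t$, and hence
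\begin{equation}\label{eq:smooth}
|h(s')-h(s)|\le Ct|s'-s|\,\big(|h(s)|+|h(s+d)|\big)\qquad\text{if }t|s'-s|\le1.
\end{equation}

Third, a shift by $d$ changes probabilities by a bounded factor. For $i\in\mathcal W$ and possible values $|s|\le mt$,
\[
\frac{\Pp(S_i=s+2)}{\Pp(S_i=s)}=\frac{m-1-s}{m+1+s}\cdot\frac{1+\theta_i}{1-\theta_i}\ge1-Ct .
\]
Since $d\le0.1mt$, we get $\Pp(S_i=s)\le C\,\Pp(S_i=s+d)$ for $|s|\le0.6mt$. Together with \eqref{eq:gh}, this gives
\begin{equation}\label{eq:shift}
\sum_{i\in\mathcal W}\E\big[h(S_i)^2+h(S_i+d)^2;\,|S_i|\le0.6mt\big]\le C\sum_i\E\big[h(S_i)^2;\,|S_i|\le0.7mt\big]\le C(1+Q).
\end{equation}

Now take $f(s)=h(s)$ if $|s/N'|\le t/2$, and $f(s)=s/N'$ otherwise. We split the right side of \eqref{eq:pred} into three parts.
\begin{itemize}
\item The events $\zeta_i>\tau$ contribute at most $9e^{-10L}$.
\item If $\zeta_i\le\tau$ and $|S_i'/N'|>t/2$, then $|\theta_i|>t/4$ and $|\gamma_i-f(S_i')|\le\tau$. By \eqref{eq:few}, this part is at most $128Q\tau^2/t^2=128\eta^{1/2}Q$.
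\item If $\zeta_i\le\tau$ and $|S_i'/N'|\le t/2$, then $i\in\mathcal W$, $|S_i|\le0.6mt$, and
\[
t|S_i-S_i'|\le4\eta mt^2+tm\tau\sqrt\eta\le5L^2\eta^{1/4}\le1.
\]
Write $\gamma_i-f(S_i')=(g-h)(S_i)+h(S_i)-h(S_i')$. By \eqref{eq:gh}, \eqref{eq:smooth} and \eqref{eq:shift}, this part is at most $8e^{-10L}+CL^4\eta^{1/2}(1+Q)$.
\end{itemize}
Adding the three parts proves the lemma.
\end{proof}

\subsection{Convergence of Initialization}\label{sec:init}

\begin{thm}\label{thm:init}
Under either set of conditions in Theorem \ref{thm:main}, the initializer satisfies the hypothesis of Theorem \ref{thm:gen}.
\end{thm}

\begin{proof}
We show below that the weight vector $v$ computed from a block is nonzero and satisfies
\begin{equation}\label{eq:angle}
\ip v\theta^2\ge6\log(1/\eta)\,\|v\|^2
\end{equation}
with probability at least $1-Ce^{-3L}$. Given \eqref{eq:angle}, orient $v$ so that $\ip v\theta>0$. Its votes on the items outside the block are conditionally independent, and each errs with probability at most $\eta^3$ by Lemma \ref{lem:conc}(i). By Lemma \ref{lem:conc}(ii), there are at most $2\eta^3m+3L\le\eta^2m/3$ errors, except with probability $e^{-3L}$. When this holds for both vectors, the third block aligns them correctly, and the theorem follows. Let $M\in[m/4,m]$ be the size of the block, and restrict $y$ to it.

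\emph{Spectral rule.} Write the block as $Y=\theta y^\top+Z$, and let $\beta=\|\theta\|^2$. Then $\E Y^\top Y=\beta yy^\top+(n-\beta)\mathrm{Id}$. For a fixed unit vector $q$, the coordinates of $Zq$ are independent and of the form in Lemma \ref{lem:conc}(i). Apply Hoeffding's inequality to $\theta^\top Zq$ and Bernstein's inequality for sub-exponential variables to $\|Zq\|^2$. Then take a union bound over a $1/4$-net of at most $9^M$ points \cite[Section 5.2]{Ver}. With probability at least $1-e^{-M}$,
\[
\|Z^\top\theta\|\le C\sqrt{\beta M},\qquad\|Z^\top Z-\E Z^\top Z\|_{\rm op}\le C(\sqrt{nM}+M).
\]
As $r\le\min(\beta,\beta^2m/n)$ and $r$ is large,
\[
\|Y^\top Y-\E Y^\top Y\|_{\rm op}\le C(M\sqrt\beta+\sqrt{nM}+M)\le C\beta M/\sqrt r\le\beta M/4 .
\]
Up to scale, $v=Yq$ for a leading unit eigenvector $q$ of $Y^\top Y$. Comparing the quadratic forms at $q$ and $y/\sqrt M$ gives $\ip qy^2\ge M/2$. Hence
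\[
|\ip v\theta|\ge\beta\sqrt{M/2}-C\sqrt{\beta M}\ge\beta\sqrt M/2,\qquad\|v\|^2\le2\beta M+n .
\]
So $\ip v\theta^2/\|v\|^2\ge r/16\ge6K\log L$, which is \eqref{eq:angle}.

\emph{Search rule.} Here $|B|\ge m/12$ and there are at most $m$ pools. Apply \eqref{eq:valid} with $x=2m$ to every labeling. With probability at least $1-e^{-m}$, all of them satisfy $\|\hat\theta-\rho\bar\theta\|\le12$, and thus
\[
|\ip{\hat\theta}\theta|\ge\ip{\hat\theta}{\rho\bar\theta}\ge\|\hat\theta\|\,(\|\hat\theta\|-12).
\]
From now on let $\bar\theta$ refer to the pools of the true labeling. The selected vector has $\|v\|\ge\|\bar\theta\|-12$, so $|\ip v\theta|\ge\|v\|(\|\bar\theta\|-24)$.

Let $N=\lfloor m/6\rfloor$ and $e_i=\theta_i-g_N(\sum_{l\in A}T_{il})$. Since pool averaging is an orthogonal projection, $\|\bar\theta\|^2\ge\|\theta\|^2-\|e\|^2$. The right side has mean $Q_N$. The argument for \eqref{eq:tail} shows that $\max_i|e_i|\le\tau$ except with probability $e^{-10L}$. The map $x\mapsto\min(x^2,\tau^2)$ is $2\tau$-Lipschitz, so $\sum_i\Var\min(e_i^2,\tau^2)\le4\tau^2\sum_i\Var e_i\le4\tau^2Q_N$. By Lemma \ref{lem:conc}(ii), except with probability $3e^{-3L}$,
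\[
\|\bar\theta\|^2\ge Q_N-C\tau\sqrt{LQ_N}-3L\tau^2\ge Q_N/2 .
\]
Hence $\ip v\theta^2/\|v\|^2\ge Q_N/4$, and \eqref{eq:angle} holds.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor}}\label{sec:final}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Theorems \ref{thm:gen} and \ref{thm:init} give \eqref{eq:upper}. Theorem \ref{thm:lower}, proved in the next section, gives $\R(p)\le(R^*(p)+e^{-2L})/(1-L^{-2})$. Substituting this into \eqref{eq:upper} gives \eqref{eq:opt}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
By \eqref{eq:tail}, $\|\gamma-\theta\|\le\tau\sqrt n\le L\sqrt\eta$ except with probability $e^{-10L}$. On this event, if $\|\theta\|\le L$, Proposition \ref{prop:cont} gives $\Err(\Pi\gamma)\le(1+L^{-2})\Err(\Pi\theta)$. If $\|\theta\|>L$, then $\Err(\Pi\gamma)\le e^{-L^2/4}$. The first inequality now follows from \eqref{eq:upper}. For the second, $-\log(1-a^2)\ge1$ implies $I(\Pi\theta)\ge n\bar\nu/2$, so $\Err(\Pi\theta)\le\frac12e^{-n\bar\nu/2}$.
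\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

\begin{proof}
If $Q>L^2$, then $\R(p)\le\E e^{-\|\gamma\|^2/2}\le e^{-Q/4}\le e^{-2L}$ and the claim is trivial. Assume $Q\le L^2$.

Draw $y$ uniformly, generate $X$ from $(p,y)$, and shuffle its rows uniformly to obtain $\tilde X$. For any estimator $\hat y$, the maximum risk over $\mathcal P(p)$ and $y$ is at least $\E\,\ell(\hat y(\tilde X),y)$. We first remove the minimum over signs without losing a constant factor. Let $Z$ be independent and uniform on $[-\sqrt m,\sqrt m]$, and define
\[
\tilde y_j=\hat y_j\sign\Big(Z+\sum_{l\ne j}\hat y_ly_l\Big).
\]
If $|\ip{\hat y}y|>\sqrt m+1$, the proportion of mistakes in $\tilde y$ equals $\ell(\hat y,y)$. Otherwise $\ell(\hat y,y)\ge\frac12-m^{-1/2}$. In that case $|Z+\ip{\hat y}y|>1$ with conditional probability at least $1-m^{-1/2}$, and then $\tilde y=\pm\hat y$ has a proportion of mistakes at most $\frac12+m^{-1/2}$. Therefore
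\begin{equation}\label{eq:reduce}
\frac1m\sum_j\Pp(\tilde y_j\ne y_j)\le(1+Cm^{-1/2})\,\E\,\ell(\hat y(\tilde X),y).
\end{equation}

Fix $j$. Pool the rows of $X$ by $S_i=\sum_{l\ne j}T_{il}$, and let $U$ be the pool sums of $X_j$. Given $y$, $S$ and $X_j$, the vectors $(T_{il})_{l\ne j}$ are independent and uniform among the sign vectors with sum $S_i$. So the conditional law of $\tilde X$ depends only on $(y_l)_{l\ne j}$ and the multiset of pairs $(S_i,X_{ij})$. This multiset is determined by $(S,U)$. Moreover, $(y_l)_{l\ne j}$ is independent of $(S,U,y_j)$. It follows that $\tilde y_j$ is a randomized test for $y_j$ based on $(S,U)$.

The vector $S$ is independent of $(y_j,X_j)$. On the event of Proposition \ref{prop:M}, we have $\|\gamma\|\le2L$ and $\|\bar\theta-\gamma\|+\Delta\lesssim\eta^{1/4}$, and these conditions involve $S$ only. For such $S$, Propositions \ref{prop:test}(i) and \ref{prop:cont} show that the conditional error is at least $(1-L^{-3})\Err(\gamma)$. Thus
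\[
\Pp(\tilde y_j\ne y_j)\ge(1-L^{-3})\,\R(p)-3e^{-3L}.
\]
Combining this with \eqref{eq:reduce} and $m^{-1/2}\le\eta^3$ proves the theorem.
\end{proof}

\section{Proofs of Theorem \ref{thm:weak} and Theorem \ref{thm:compare}}

We use Cram\'er's moderate deviation theorem for bounded summands.

\begin{lemma}[Feller \cite{Fel}]\label{lem:cramer}
Let $Y$ be a sum of independent centered variables bounded by $\epsilon$ in absolute value, with $\Var Y=1$. If $x\ge1/2$ and $\epsilon x^3\to0$, then $\Pp(Y>x)$ and $\Pp(Y\ge x)$ are both $(1+o(1))\Phi(-x)$.
\end{lemma}

Suppose $|\theta_i|$ and $|v_i|/\|v\|$ are uniformly $O(m^{-1/4})$, and $x=\ip v\theta/\|v\|$ lies in $[0.6,2\sqrt L]$. Then $\ip vT$ has variance $\|v\|^2(1+O(m^{-1/2}))$ under $P_\theta$. By the lemma,
\begin{equation}\label{eq:vote}
\text{the vote with weights $v$ errs with probability }(1+o(1))\,\Phi(-x).
\end{equation}
Changing $x^2$ by $o(1)$ changes $\Phi(-x)$ by a factor $1+o(1)$.

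\begin{proof}[Proof of Theorem \ref{thm:weak}]
We have $\gamma_i^2\le m^{-1/2}$. By Lemma \ref{lem:conc}(ii), $|\|\gamma\|^2-Q|\le CLm^{-1/4}=o(1)$ except with probability $2e^{-L}=o(\Phi(-\sqrt Q))$. Outside the exceptional event, apply \eqref{eq:vote} to the crowd $\gamma$ and its optimal weights $\artanh\gamma$. For these weights, $x^2=\|\gamma\|^2(1+O(m^{-1/2}))=Q+o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:compare}]
Write $\beta=\log m$ and $M=m-1$. Both crowds have $\max_i|\theta_i|=O(\sqrt{\beta/m})$. Note that $\Phi(-\sqrt{\beta-\alpha+o(1)})=(1+o(1))e^{\alpha/2}R_0$.

The first and last columns follow from \eqref{eq:vote}. Indeed, $(\sum_i\theta_i)^2/n$ equals $\beta/2$ for Crowd I and $3\beta/4+o(1)$ for Crowd II.

For the third column, let $\xi_i=S_i/M-\theta_i$. By Lemma \ref{lem:conc}, except with probability $Ce^{-L}$ we have $\max_i|\xi_i|\le\tau$, $\ip\xi\theta=o(1)$ and $\|\xi\|^2=\alpha+o(1)$. The weights are then $(\theta_i+\xi_i)(1+O(\tau^2))$. So \eqref{eq:vote} applies with
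\[
x^2=\frac{(\beta+o(1))^2}{\beta+\alpha+o(1)}=\beta-\alpha+o(1).
\]

For the second column, $r=(1+o(1))\log m$, so Theorems \ref{thm:main} and \ref{thm:lower} apply. In view of Theorem \ref{thm:weak}, it remains to find $\beta-Q=\E\|\gamma-\theta\|^2$. This is the smallest total squared error of any function of the record.

In Crowd I, the nonzero mean is $t=\sqrt{2\beta/n}$. Rounding $S_i/M$ to the nearer of $0$ and $t$ gives $\beta-Q\le nt^2e^{-Mt^2/8}\to0$.

In Crowd II, the estimator $S_i/M$ gives $\beta-Q\le n/M$. For the reverse bound, the $\theta_i$ form a uniform grid on $(0,\theta_n]$ with spacing $o(M^{-1/2})$, where $M\theta_n^2\to\infty$ and $M\theta_n^4\to0$. Given $S_\iota/M=s\in[0,\theta_n]$, the posterior probability of $\theta_i$ is therefore proportional to $\exp(-M(\theta_i-s)^2/2+o(1))$, uniformly in $i$ and $s$. With probability tending to one, $s$ lies in this interval at distance at least $\beta^{1/4}M^{-1/2}$ from both ends. For such $s$, Riemann sums show that the posterior variance is $(1+o(1))/M$. Hence $\beta-Q\to\alpha$.
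\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{BK} D. Berend and A. Kontorovich. A finite sample analysis of the naive Bayes classifier. \emph{J. Mach. Learn. Res.}, 16, 2015.
\bibitem{DS} A. P. Dawid and A. M. Skene. Maximum likelihood estimation of observer error-rates using the EM algorithm. \emph{J. Roy. Statist. Soc. C}, 28:20--28, 1979.
\bibitem{DZ} L. H. Dicker and S. D. Zhao. High-dimensional classification via nonparametric empirical Bayes and maximum likelihood inference. \emph{Biometrika}, 103:21--34, 2016.
\bibitem{Ehm} W. Ehm. Binomial approximation to the Poisson binomial distribution. \emph{Statist. Probab. Lett.}, 11:7--16, 1991.
\bibitem{Fel} W. Feller. Generalization of a probability limit theorem of Cram\'er. \emph{Trans. Amer. Math. Soc.}, 54:361--372, 1943.
\bibitem{GLZ} C. Gao, Y. Lu and D. Zhou. Exact exponent in optimal rates for crowdsourcing. \emph{ICML}, PMLR 48:603--611, 2016.
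\bibitem{GMZZ} C. Gao, Z. Ma, A. Y. Zhang and H. H. Zhou. Achieving optimal misclassification proportion in stochastic block models. \emph{J. Mach. Learn. Res.}, 18, 2017.
\bibitem{GZ} C. Gao and D. Zhou. Minimax optimal convergence rates for estimating ground truth from crowdsourced labels. arXiv:1310.5764, 2013.
\bibitem{GKM} A. Ghosh, S. Kale and P. McAfee. Who moderates the moderators? Crowdsourcing abuse detection in user-generated content. \emph{ACM EC}, 2011.
\bibitem{GP} E. Greenshtein and J. Park. Application of non parametric empirical Bayes estimation to high dimensional classification. \emph{J. Mach. Learn. Res.}, 10, 2009.
\bibitem{ISSM} N. Ignatiadis, S. Saha, D. L. Sun and O. Muralidharan. Empirical Bayes mean estimation with nonparametric errors via order statistic regression on replicated data. arXiv:1911.05970, 2019.
\bibitem{KOS} D. R. Karger, S. Oh and D. Shah. Budget-optimal task allocation for reliable crowdsourcing systems. \emph{Oper. Res.}, 62:1--24, 2014.
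\bibitem{LWB} M. L\"offler, A. S. Wein and A. S. Bandeira. Computationally efficient sparse clustering. arXiv:2005.10817, 2020.
\bibitem{Nda} M. Ndaoud. Sharp optimal recovery in the two component Gaussian mixture model. \emph{Ann. Statist.}, 50, 2022.
\bibitem{NP} S. Nitzan and J. Paroush. Optimal decision rules in uncertain dichotomous choice situations. \emph{Internat. Econom. Rev.}, 23:289--297, 1982.
\bibitem{OOSY} J. Ok, S. Oh, J. Shin and Y. Yi. Optimality of belief propagation for crowdsourced classification. \emph{ICML}, 2016.
\bibitem{Rob} H. Robbins. Asymptotically subminimax solutions of compound statistical decision problems. \emph{Proc. Second Berkeley Symp.}, 1951.
\bibitem{SZ} C. Schmidt and L. Zdeborov\'a. Dense limit of the Dawid-Skene model for crowdsourcing and regions of sub-optimality of message passing algorithms. arXiv:1803.04924, 2018.
\bibitem{Ver} R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027, 2010.
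\bibitem{ZCZJ} Y. Zhang, X. Chen, D. Zhou and M. I. Jordan. Spectral methods meet EM: a provably optimal algorithm for crowdsourcing. \emph{J. Mach. Learn. Res.}, 17, 2016.
\bibitem{Zho} Z. Zhou. Rate-optimal spectral likelihood-ratio clustering in stochastic block models. arXiv:2610.40531, 2026.
\end{thebibliography}

\end{document}
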